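# A Short Proof of the Asymptotic Validity of Bootstrap Ranking & Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Nelson (2016) select the best of several simulated systems by sampling until the bootstrap coverage probability of simultaneous fixed-width confidence intervals reaches a target. Their main results identify the almost sure growth of the sample size as the width shrinks, and show that the true coverage converges to the target. We give a short, self-contained proof that treats means, variances and quantiles together, with or without common random numbers. It applies one central limit theorem twice: to the empirical distributions, which gives the sample size, and to the true distribution, which gives the coverage. We need second moments for means, fourth moments for variances, and a locally continuous positive density for quantiles. The setting is that of the original results: replications are i.i.d., the limiting errors are not all degenerate, the exact bootstrap probability is checked after every replication, and the initial sample size grows without asymptotically exceeding the required one.

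## 1 Introduction

A ranking-and-selection (R&S) procedure decides how long to simulate a finite set of systems before declaring one of them the best. Classical procedures compare means and calibrate the sample size with normal theory. Lee and Nelson (2016) calibrate it with the bootstrap instead, so that one procedure serves many performance measures and output distributions.

Their justification is less uniform than their procedure. For means it uses a multivariate Berry–Esseen bound. For quantiles it imports a bootstrap central limit theorem (CLT), an almost sure result on local increments of the empirical distribution function, and a joint CLT for sample quantiles. Both cases then use Anscombe's theory of uniform continuity in probability to pass to the random sample size. The proof for variances is omitted.

In this paper we replace these arguments by one. The bootstrap estimator is computed from a changing distribution at a fixed sample size. The terminal estimator is computed from a fixed distribution at a random sample size. A CLT that allows both the distribution and the sample size to vary covers the two at once, and it follows quickly from Lindeberg's theorem and Kolmogorov's inequality. It reaches quantiles because the event that a sample quantile lies below a threshold is an event about an average of indicators, whether or not the sample size is random. We import no theorem about the bootstrap, sample quantiles or random stopping.

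The resulting theorem contains Theorems 1–2 and Corollaries 1–3 of Lee and Nelson (2016). It asks for two moments where they ask for three, and one continuous derivative where they ask for two. Like their theorems, it concerns the exact bootstrap with unit sample-size increments.

Section 2 reviews earlier work, Section 3 defines the stopping rule, Section 4 states the results, and Section 5 concludes. The complete proof is in the Appendix.

## 2 Background

Let $\mathbf X_j=(X_{1j},\ldots,X_{kj})^\top$ be the outputs of $k$ systems on replication $j$. The vectors $\mathbf X_1,\mathbf X_2,\ldots$ are independent and identically distributed (i.i.d.) copies of $\mathbf X=(X_1,\ldots,X_k)^\top$, which has distribution $F$ and marginals $F_i$. The performance $\theta_i$ of system $i$ is the mean, the variance or the $q$ quantile $\inf\{x:F_i(x)\ge q\}$ of $F_i$. Write $\Theta=(\theta_1,\ldots,\theta_k)^\top$, and write $\Theta(G)$ for the same vector computed from another distribution $G$. The estimator $\widehat\Theta_n=(\widehat\theta_{1n},\ldots,\widehat\theta_{kn})^\top$ consists of the sample means, the sample variances (with divisor $n-1$) or the $\lceil nq\rceil$th order statistics of the first $n$ outputs. Powers of vectors and inequalities between vectors are componentwise, and $\Rightarrow$ denotes convergence in distribution.

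Selection reduces to simultaneous estimation (Hsu, 1996). If $M$ maximizes $\widehat\theta_{in}$ over $i$, and

$$
|(\widehat\theta_{in}-\widehat\theta_{jn})-(\theta_i-\theta_j)|\le\delta\quad\text{for all } i\ne j, \tag{1}
$$

then $\theta_i-\theta_M\le\widehat\theta_{in}-\widehat\theta_{Mn}+\delta\le\delta$ for every $i$. Swanepoel et al. (1983) studied bootstrap fixed-width intervals for one mean or median, and Lee and Nelson (2016) extended their analysis to (1). The latter is the closest work to ours, and we know of no other published proof of its results.

Those results could also be assembled from general theory. One would combine strong consistency of the bootstrap (Bickel and Freedman, 1981; Singh, 1981), a linearization of sample quantiles (Bahadur, 1966), and either the theorem of Anscombe (1952) or a functional CLT as in Glynn and Whitt (1992). Blanchet et al. (2026) extend the functional approach to settings with infinite variance or long-range dependence. Such a derivation leaves most of the work inside the cited theorems, none of which is needed here.

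Our individual devices are classical. Studying the bootstrap along deterministic sequences of distributions goes back to Bickel and Freedman (1981) and Beran (1984). The use of Kolmogorov's inequality for a random number of summands is found in Anscombe (1952) and Rényi (1957), and the bracketing of the stopping time is that of Chow and Robbins (1965). Converting quantiles to counts is standard (Serfling, 1980). Lee and Nelson use it for the bootstrap quantile, together with a local limit that they take from Reiss (1989). We prove that limit by an exponential bound and the Borel–Cantelli lemma, in the manner of Bahadur (1966), but at the data points rather than on a grid. Our contribution is the arrangement, in which a single calculation yields both the sample size and the coverage.

## 3 Procedures

With common random numbers (CRN), whole output vectors are resampled. Without CRN the systems are simulated independently, so $F$ is the product of its marginals, and each system is resampled separately. The respective empirical distribution functions (ecdfs) are

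$$
\widehat F_n(\mathbf x)=\frac1n\sum_{j=1}^n\mathbf I\{\mathbf X_j\le\mathbf x\}
\qquad\text{and}\qquad
\widehat F_n(\mathbf x)=\prod_{i=1}^k\Big(\frac1n\sum_{j=1}^n\mathbf I\{X_{ij}\le x_i\}\Big). \tag{2}
$$

Everything below holds for both versions. Let $\widehat\Theta_n^*$ be the estimator computed from $n$ independent draws from $\widehat F_n$, and let $\Pr^*$ denote probability given the outputs.

Fix a real matrix $\mathbf A$ with $k$ columns, whose rows specify the linear combinations of interest, and set

$$
\|\mathbf x\|=\max_l|(\mathbf A\mathbf x)_l|.
$$

The identity matrix gives intervals for the individual $\theta_i$. The *difference matrix*, for which $\mathbf A\mathbf x$ lists $x_i-x_j$ for all $i<j$, gives (1). For $\delta>0$, $0<\alpha<1$ and a deterministic initial sample size $n_0=n_0(\delta)\ge2$, sampling stops at

$$
N^*=\inf\Big\{n\ge n_0:\ {\Pr}^*\big\{\|\widehat\Theta_n^*-\widehat\Theta_n\|\le\delta\big\}\ge1-\alpha\Big\}. \tag{3}
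$$

The R&S procedure uses the difference matrix and selects a system $M$ with the largest $\widehat\theta_{iN^*}$.

## 4 Asymptotic Analysis

We consider three cases. Each specifies an assumption and a random vector $\mathbf Y=(Y_1,\ldots,Y_k)^\top$.

- **(M) Means.** For each $i$, $\mathrm E X_i^2<\infty$. Put $Y_i=X_i$.
- **(V) Variances.** For each $i$, $\mathrm E X_i^4<\infty$. Put $Y_i=(X_i-\mathrm EX_i)^2$.
- **(Q) Quantiles.** Here $0<q<1$, and each $F_i$ is continuously differentiable near $\theta_i$ with $\xi_i=F_i'(\theta_i)>0$. Put $Y_i=\mathbf I\{X_i\le\theta_i\}/\xi_i$.

**Definition 1.** Let $\Sigma=\mathrm{Cov}(\mathbf Y)$, let $\mathbf Z\sim N(\mathbf 0,\Sigma)$, and let $\Gamma(c)=\Pr\{\|\mathbf Z\|\le c\}$. When $\mathbf A\Sigma\mathbf A^\top\ne0$, let $a>0$ be the solution of $\Gamma(a)=1-\alpha$.

To see that $a$ is well defined, write $\|\mathbf Z\|=g(\mathbf W)$, where $\mathbf W$ is standard normal in $\mathbb R^k$ and $g(\mathbf w)=\|\Sigma^{1/2}\mathbf w\|$. The function $g$ is the largest absolute value of finitely many linear forms, not all zero. Each of its level sets lies in finitely many hyperplanes, and $\{c<g<c'\}$ is open and nonempty whenever $0\le c<c'$. Hence $\Gamma$ is continuous and increases strictly from $0$ to $1$ on $[0,\infty)$.

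**Theorem 1.** *Assume (M), (V) or (Q), and $\mathbf A\Sigma\mathbf A^\top\ne0$. Suppose that*

$$
n_0\to\infty\quad\text{and}\quad\limsup\delta^2n_0\le a^2\qquad\text{as }\delta\downarrow0. \tag{4}
$$

*Then the stopping time (3) is almost surely finite and, as $\delta\downarrow0$,*

*(a) $\delta^2N^*\to a^2$ almost surely;*

*(b) $\Pr\{\|\widehat\Theta_{N^*}-\Theta\|\le\delta\}\to1-\alpha$.*

The proof is in Appendix A.2.

**Corollary 1.** *Let $k\ge2$ and let $\mathbf A$ be the difference matrix. Assume (M), (V) or (Q), that $\Sigma$ is positive definite, and that (4) holds. Then, as $\delta\downarrow0$, we have $\delta^2N^*\to a^2$ almost surely, the probability of (1) at $n=N^*$ tends to $1-\alpha$, and*

$$
\liminf\Pr\{\theta_M\ge\max_i\theta_i-\delta\}\ge1-\alpha.
$$

The proof is in Appendix A.3.

In each case $\Sigma$ is the matrix used by Lee and Nelson (2016). For example, under (Q) its entries are $(\Pr\{X_i\le\theta_i,X_j\le\theta_j\}-q^2)/(\xi_i\xi_j)$. With $\mathbf A$ the identity, cases (M), (V) and (Q) give their Theorem 1, Corollary 1 and Theorem 2, respectively. Our Corollary 1 gives their Corollaries 2 and 3.

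**Remark.** Three points in the original statements need interpretation.

1. Lee and Nelson require $n_0$ to grow, referring to Swanepoel et al. (1983), but display no rate. Since $N^*\ge n_0$, conclusion (a) forces the upper bound in (4), so this bound loses no generality.
2. They define $\Gamma$ through a normal density. For the difference matrix with $k\ge3$, the matrix $\mathbf A\Sigma\mathbf A^\top$ is singular and there is no density. Definition 1 covers this case and agrees with theirs whenever the density exists.
3. Part (b) of their Corollaries 2 and 3 is printed with a bootstrap star on the sample. We read this as a misprint, since their intervals are centered at the original estimator. The remark in Appendix A.2 shows that the starred probability has a different limit.

## 5 Conclusions

The sample-size and coverage guarantees for bootstrap R&S are two applications of the same limit theorem. The choice of contrasts enters only through a seminorm, and the choice of resampling scheme only through the convergence of the ecdf. We have not analyzed a finite number of bootstrap resamples or the jump-ahead scheme of Lee and Nelson (2016), both of which also lie outside their theorems.

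## References

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society 48*, 600–607.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics 37*, 577–580.

Beran, R. (1984). Bootstrap methods in statistics. *Jahresbericht der Deutschen Mathematiker-Vereinigung 86*, 14–30.

Bickel, P. J. and D. A. Freedman (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics 9*, 1196–1217.

Billingsley, P. (1995). *Probability and Measure* (3rd ed.). New York: Wiley.

Blanchet, J., P. Glynn, and W. Yang (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

Chow, Y. S. and H. Robbins (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Annals of Mathematical Statistics 36*, 457–462.

Glynn, P. W. and W. Whitt (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability 2*, 180–198.

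Hsu, J. C. (1996). *Multiple Comparisons: Theory and Methods*. London: Chapman & Hall.

Lee, S. and B. L. Nelson (2016). General-purpose ranking & selection for computer simulation. *IIE Transactions*. doi:10.1080/0740817X.2015.1125043.

Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. New York: Springer.

Rényi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. *Acta Mathematica Academiae Scientiarum Hungaricae 8*, 193–199.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. New York: Wiley.

Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Annals of Statistics 9*, 1187–1195.

Swanepoel, J. W. H., J. W. J. van Wyk, and J. H. Venter (1983). Fixed width confidence intervals based on bootstrap procedures. *Communications in Statistics–Sequential Analysis 2*, 289–310.

## A Appendix

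### A.1 Auxiliary Results

We use the strong law, the Borel–Cantelli lemma and the basic rules of weak convergence (Slutsky, continuous mapping, Cramér–Wold, and convergence of moments under uniform integrability). The only other tools are these two (Billingsley, 1995, Sections 22 and 27).

- *Kolmogorov's inequality.* Partial sums $S_l$ of i.i.d. variables with mean zero and variance $\sigma^2$ satisfy $\Pr\{\max_{l\le r}|S_l|>x\}\le r\sigma^2/x^2$ for $x>0$.
- *Lindeberg's CLT.* Suppose $\mathrm EV_m=0$, $\mathrm EV_m^2\to\sigma^2<\infty$, and $\mathrm E[V_m^2\,\mathbf I\{|V_m|>\varepsilon\sqrt m\}]\to0$ for every $\varepsilon>0$. Then the sum of $m$ independent copies of $V_m$, divided by $\sqrt m$, converges in distribution to $N(0,\sigma^2)$.

Throughout, $\nu_m\ge2$ are random integers with $\nu_m/m\to1$ in probability. They may depend on the observations in any way.

**Lemma A.1.** *Let $\mathbf V_m\Rightarrow\mathbf V$ in $\mathbb R^k$, and suppose that the squared components of the $\mathbf V_m$ are uniformly integrable. Let $\bar{\mathbf V}_m$ be the average of the first $\nu_m$ terms of a sequence of independent copies of $\mathbf V_m$. Then*

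$$
\sqrt m\,(\bar{\mathbf V}_m-\mathrm E\mathbf V_m)\Rightarrow N(\mathbf 0,\mathrm{Cov}(\mathbf V)).
$$

**Proof.** By Cramér–Wold and centering, we may take $V_m$ to be scalar with mean zero. Let $S_{m,l}$ be the sum of the first $l$ copies. Uniform integrability gives $\mathrm EV_m^2\to\mathrm EV^2$ and Lindeberg's condition, so $S_{m,m}/\sqrt m\Rightarrow N(0,\mathrm EV^2)$. For $\varepsilon>0$ and $0<\eta<1$, Kolmogorov's inequality, applied forward and backward from index $m$, gives

$$
\Pr\{|S_{m,\nu_m}-S_{m,m}|>\varepsilon\sqrt m\}\le\Pr\{|\nu_m-m|>\eta m\}+2\eta\,\mathrm EV_m^2/\varepsilon^2 .
$$

Let $m\to\infty$ and then $\eta\downarrow0$. It follows that $S_{m,\nu_m}/\sqrt m$ has the same normal limit, and so does $\sqrt m\,\bar V_m=(m/\nu_m)S_{m,\nu_m}/\sqrt m$. □

**Definition A.1.** Let $G_m$ be deterministic distributions on $\mathbb R^k$ with marginals $G_{im}$, and let $\mathbf U_m=(U_{1m},\ldots,U_{km})^\top\sim G_m$. The sequence $(G_m)$ is *regular* if $G_m\Rightarrow F$ and, for every $i$:

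- in case (M), the variables $U_{im}^2$ are uniformly integrable;
- in case (V), the variables $U_{im}^4$ are uniformly integrable;
- in case (Q), for every real $y$,

$$
\sqrt m\,\Big[G_{im}\big(\theta_i(G_m)+y/\sqrt m\big)-q\Big]\to\xi_i\,y. \tag{A.1}
$$

The constant sequence $G_m=F$ is regular. In case (Q) this is the definition of $\xi_i$, because $F_i(\theta_i)=q$.

Every regular sequence satisfies $\Theta(G_m)\to\Theta$. In cases (M) and (V) this is convergence of moments. In case (Q) it follows from $G_m\Rightarrow F$ alone: for small $\varepsilon>0$, the function $F_i$ is continuous at $\theta_i\pm\varepsilon$ and $F_i(\theta_i-\varepsilon)<q<F_i(\theta_i+\varepsilon)$, so the same inequalities eventually hold for $G_{im}$.

**Proposition A.1.** *Let $(G_m)$ be regular, and let $\mathbf T_m$ be the estimator computed from the first $\nu_m$ terms of an i.i.d. sequence with distribution $G_m$. Then*

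$$
\sqrt m\,\big(\mathbf T_m-\Theta(G_m)\big)\Rightarrow\mathbf Z .
$$

**Proof.** Bars denote averages over the $\nu_m$ observations.

*Case (M).* This is Lemma A.1 with $\mathbf V_m=\mathbf U_m$.

*Case (V).* Put $\mathbf V_m=(\mathbf U_m-\mathrm E\mathbf U_m)^2$, so that $\mathrm E\mathbf V_m=\Theta(G_m)$ and

$$
\mathbf T_m=\frac{\nu_m}{\nu_m-1}\Big[\bar{\mathbf V}_m-(\bar{\mathbf U}_m-\mathrm E\mathbf U_m)^2\Big].
$$

Since $\mathrm E\mathbf U_m\to\mathrm E\mathbf X$, we have $\mathbf V_m\Rightarrow\mathbf Y$, and Lemma A.1 applies to both $\mathbf U_m$ and $\mathbf V_m$. It shows that $\mathbf T_m=\bar{\mathbf V}_m+O_p(1/m)$ and that $\sqrt m\,(\bar{\mathbf V}_m-\Theta(G_m))\Rightarrow\mathbf Z$.

*Case (Q).* Fix $\mathbf y\in\mathbb R^k$ and put

$$
t_{im}=\theta_i(G_m)+y_i/\sqrt m,\qquad V_{im}=\mathbf I\{U_{im}\le t_{im}\}/\xi_i .
$$

The vectors $\mathbf V_m$ are uniformly bounded. They converge in distribution to $\mathbf Y$, because $\mathbf U_m-\mathbf t_m\Rightarrow\mathbf X-\Theta$ and $\Pr\{X_i=\theta_i\}=0$. A sample $q$ quantile is at most $t$ exactly when the fraction of observations that are at most $t$ is at least $q$. Therefore

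$$
\big\{\sqrt m\,(\mathbf T_m-\Theta(G_m))\le\mathbf y\big\}
=\big\{\bar V_{im}\ge q/\xi_i\text{ for all }i\big\}
=\big\{\sqrt m\,(\bar{\mathbf V}_m-\mathrm E\mathbf V_m)+\mathbf b_m\ge\mathbf 0\big\},
$$

where $b_{im}=\sqrt m\,[G_{im}(t_{im})-q]/\xi_i\to y_i$ by (A.1). Each $Z_i$ has variance $q(1-q)/\xi_i^2>0$, so $\mathbf Z+\mathbf y$ puts no mass on the boundary of the positive orthant. By Lemma A.1, the probability of the displayed event tends to $\Pr\{\mathbf Z+\mathbf y\ge\mathbf 0\}=\Pr\{\mathbf Z\le\mathbf y\}$. □

**Lemma A.2.** *With probability one, the sequence $(\widehat F_n)$ is regular.*

**Proof.** For either version of (2), the strong law gives $\widehat F_n(\mathbf x)\to F(\mathbf x)$ at all rational $\mathbf x$, almost surely. Hence $\widehat F_n\Rightarrow F$. The remaining conditions involve one marginal at a time, so we fix $i$ and drop it from the notation. The observations from that system are now $X_1,X_2,\ldots$.

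*Cases (M) and (V).* Let $r=2$ or $r=4$, respectively. Almost surely, for every integer $L$,

$$
\int_{|x|>L}x^r\,d\widehat F_n\to\int_{|x|>L}x^r\,dF .
$$

The right side vanishes as $L\to\infty$, which gives uniform integrability.

*Case (Q).* Choose an open interval $J\ni\theta$ on which $F'$ is continuous and at most $C$. Fix a rational $y$, put $h=y/\sqrt n$, and define

$$
D_n(t)=\big[\widehat F_n(t+h)-\widehat F_n(t)\big]-\big[F(t+h)-F(t)\big].
$$

The sample quantile $\widehat\theta_n$ is one of the observations, so we only need to bound $D_n$ at those points.

Condition on $X_j=t$, where $j\le n$ and $t,t+h\in J$. Let $K$ count the other $n-1$ observations that fall in $(\min(t,t+h),\max(t,t+h)]$. Then $K$ is binomial, $\mathrm EK\le C|y|\sqrt n$, and $n|D_n(t)|\le|K-\mathrm EK|+1$. For $\lambda=\pm n^{-1/4}$,

$$
\mathrm Ee^{\lambda(K-\mathrm EK)}\le e^{(e^\lambda-1-\lambda)\mathrm EK}\le e^{\lambda^2\mathrm EK}\le e^{C|y|}.
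$$

By Markov's inequality, $\Pr\{|K-\mathrm EK|>n^{1/3}\}\le2\exp(C|y|-n^{1/12})$. This bound is summable over all pairs $(j,n)$ with $j\le n$. By Borel–Cantelli, almost surely for all large $n$,

$$
n|D_n(X_j)|\le n^{1/3}+1\quad\text{for every } j\le n\text{ with }X_j,\,X_j+h\in J .
$$

Since $\widehat F_n\Rightarrow F$, we have $\widehat\theta_n\to\theta$, and therefore $\sqrt n\,D_n(\widehat\theta_n)\to0$. Almost surely there are no ties in $J$, so eventually $\widehat F_n(\widehat\theta_n)=\lceil nq\rceil/n=q+O(1/n)$. The mean value theorem now gives

$$
\sqrt n\,\big[\widehat F_n(\widehat\theta_n+h)-q\big]=\sqrt n\,\big[F(\widehat\theta_n+h)-F(\widehat\theta_n)\big]+o(1)\to\xi y .
$$

Thus (A.1) holds almost surely for all rational $y$. Its left side is nondecreasing in $y$ and its limit is continuous, so it holds for all real $y$. □

### A.2 Proof of Theorem 1

**Part (a).** By Lemma A.2 we may fix an output sequence for which $(\widehat F_n)$ is regular. Apply Proposition A.1 with $G_n=\widehat F_n$ and $\nu_n=n$. The vector $\Theta(\widehat F_n)$ equals $\widehat\Theta_n$ in cases (M) and (Q), and differs from it by $O(1/n)$ in case (V). Hence

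$$
\sqrt n\,(\widehat\Theta_n^*-\widehat\Theta_n)\Rightarrow\mathbf Z\quad\text{under }{\Pr}^*. \tag{A.2}
$$

Let $a_n$ be the $1-\alpha$ quantile of $\sqrt n\,\|\widehat\Theta_n^*-\widehat\Theta_n\|$ under $\Pr^*$. Since $\Gamma$ is continuous and strictly increasing, (A.2) gives $a_n\to a$. The rule (3) reads

$$
N^*=\inf\{n\ge n_0:\ a_n\le\delta\sqrt n\}.
$$

So $N^*$ is finite, and

$$
\delta^2N^*\ge a_{N^*}^2,\qquad\text{while either}\quad N^*=n_0\quad\text{or}\quad\delta^2(N^*-1)<a_{N^*-1}^2 .
$$

Because $N^*\ge n_0\to\infty$ and $\limsup\delta^2n_0\le a^2$, these bounds give $\delta^2N^*\to a^2$.

**Part (b).** Put $m=\lceil a^2/\delta^2\rceil$. It suffices to consider sequences $\delta\downarrow0$ along which $m$ increases strictly, since every sequence tending to zero has such a subsequence. Set $\nu_m=N^*$ for these values of $m$ and $\nu_m=m$ for all others. By part (a), $\nu_m/m\to1$ almost surely. Proposition A.1, applied with $G_m=F$ to the simulation outputs themselves, gives

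$$
\sqrt m\,(\widehat\Theta_{N^*}-\Theta)\Rightarrow\mathbf Z. \tag{A.3}
$$

Since $\delta\sqrt m\to a$ and $\Gamma$ is continuous,

$$
\Pr\{\|\widehat\Theta_{N^*}-\Theta\|\le\delta\}
=\Pr\{\sqrt m\,\|\widehat\Theta_{N^*}-\Theta\|\le\delta\sqrt m\}\to\Gamma(a)=1-\alpha .\qquad\square
$$

**Remark.** The limit (A.2) holds conditionally on almost every output sequence. At $n=N^*$ the bootstrap error is therefore asymptotically independent of the error in (A.3), and $\sqrt m\,(\widehat\Theta^*_{N^*}-\Theta)\Rightarrow\sqrt2\,\mathbf Z$. With a star on the estimator, the limit in part (b) would be $\Gamma(a/\sqrt2)<1-\alpha$.

### A.3 Proof of Corollary 1

The difference matrix is nonzero and $\Sigma$ is positive definite, so $\mathbf A\Sigma\mathbf A^\top\ne0$ and Theorem 1 applies. The event in its part (b) is (1) at $n=N^*$. As shown in Section 2, this event implies $\theta_M\ge\max_i\theta_i-\delta$. □
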